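# A sharp order barrier for a priori chosen discretizations of optimal boundary control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variational discretization of a control-constrained Neumann boundary control problem on a polygon. The $N$-dimensional state space is arbitrary, but it is chosen before the control bounds are known. The data are smooth, and the bounds depend affinely on one real parameter. We assume that the optimal control has a finite, nonzero number of transversal switching points. They stay away from the corners and move with nonzero speed, all into or all out of the inactive set. Then the best possible worst-case $L_2$-error has exact order $N^{-7/2}$ for the control and $N^{-5/2}$ for the state on the boundary. For any sequence of spaces, the control error fails to be $o(N^{-7/2})$ for almost every parameter. The barrier for the control is caused by the symmetry of the discrete Hessian. In an example with analytic data on a rectangle, boundary concentrated finite elements of degree at least four attain the order $N^{-7/2}$, while a nonsymmetric scheme of rank $N$ converges like $e^{-2N}$.

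**Keywords:** optimal boundary control, variational discretization, boundary concentrated finite elements, lower bounds

## 1 Introduction

We consider the minimization of

$$
J(y,u)=\frac12\int_{\Gamma_2}(y-y_d)^2\,ds+\frac\alpha2\int_{\Gamma_2}u^2\,ds \tag{1.1}
$$

subject to

$$
-\nabla\cdot(D\nabla y)+cy=f\ \text{ in }\Omega\subset\mathbb R^2,\qquad y=0\ \text{ on }\Gamma_1,\qquad D\partial_ny=u\ \text{ on }\Gamma_2 \tag{1.2}
$$

and the constraints

$$
u_{a,\tau}:=u_a+\tau\zeta_a\ \le\ u\ \le\ u_b+\tau\zeta_b=:u_{b,\tau}. \tag{1.3}
$$

The parameter $\tau$ ranges over a compact interval $\Theta$ of positive length. The optimal control is denoted by $u_\tau$.

In the variational discretization of Hinze [9], the state equation is solved in a space of dimension $N$, and the control is the pointwise projection of the discrete adjoint state. Linear elements on quasi-uniform meshes give the order $N^{-3/4}$ in the estimates of [6, 10]; see [2] for sharper estimates and graded meshes. Beuchler, Pechstein and Wachsmuth [5] used the boundary concentrated finite element method (BC-FEM) of Khoromskij and Melenk [11]. They proved the order $N^{-\delta}$, $\delta<1$, for $H^{1+\delta}$-regular problems and observed orders up to $N^{-2}$. Distributed observation was treated in [4]. Wachsmuth and Wurst [18] obtained exponential convergence with meshes that are refined geometrically at the corners and at the switching points of the exact control.

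This leaves open how far the order can be raised by a space which, like that of the BC-FEM, is not adapted to the switching points. For a single problem there is no limit, since the exact state and adjoint state span an exact two-dimensional space. We therefore fix the space and let the bounds move. The space may depend on everything except the value of $\tau$. In particular, it may be a reduced basis space as in [1].

Lower bounds for arbitrary spaces are usually derived from Kolmogorov widths. See [13] for elliptic equations, [15] for moving discontinuities, and [12] for unconstrained parametric control problems. Such an argument does not apply to the control here. The discrete controls do not lie in a linear space, and the projection discards the adjoint state on the active set. In the example of Section 4, all optimal controls are exponentially close to projections of functions from one space of dimension $N+1$.

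We show that there is nevertheless an algebraic barrier. Assume smooth data and transversal, monotonically moving switching points away from the corners (Assumptions 2.1, 2.3 and 2.5). Then, for every space of dimension $N$,

> the parameters at which the control error is at most $\varepsilon$ can be covered by $CN$ intervals of length $\varepsilon^{2/7}$.

This is Theorem 3.3. It implies a worst-case error of at least a constant times $N^{-7/2}$, and Theorem 3.8 shows that this order is attained. The corresponding order for the state on $\Gamma_2$ is $N^{-5/2}$. Every smooth problem with such transversal switching points belongs to a family satisfying the assumptions (Remark 2.6). To our knowledge, no lower bound for the control error of variational discretization with arbitrary spaces was previously known in this smooth setting.

The idea is as follows. An accurate control forces the discrete Hessian to be accurate on the inactive set. For nested inactive sets, this determines one triangle of a certain matrix. Symmetry determines the other triangle, and the two together are incompatible with low rank. The last step uses interlaced nodes, a device familiar from the theory of widths [16].

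Section 2 describes the problem and its dependence on $\tau$. Section 3 contains the lower and upper bounds. Section 4 treats the example, and Section 5 discusses the scope of the results. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\Gamma_2)$, and we apply them to traces without comment. A prime is an arc length derivative, and a dot is a derivative in $\tau$. The constants $C,\kappa>0$ do not depend on $N$, $\tau$, $h$, $\varepsilon$ or the particular scheme.

## 2 Model problem and optimality conditions

### 2.1 Model problem

Let $\Omega$ be a bounded Lipschitz polygon. Its boundary is split into $\Gamma_1$ and $\Gamma_2$, each a finite union of segments of positive length. The maximal open segments in $\Gamma_2$ are called *sides*.

**Assumption 2.1.** *We have $\alpha>0$ and $D,c,f\in C^\infty(\overline\Omega)$ with $D>0$ and $c\ge0$. The functions $y_d,u_a,u_b,\zeta_a,\zeta_b$ are continuous on $\overline\Gamma_2$ and smooth on each side. For $\tau\in\Theta$ we have $u_{a,\tau}<u_{b,\tau}$ on $\overline\Gamma_2$.*

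Let $a(\cdot,\cdot)$ be the bilinear form of (1.2) on $H^1_{\Gamma_1}(\Omega)$, with energy norm $\|\cdot\|_a$. For $v\in L_2(\Gamma_2)$ define $Ev$ by $a(Ev,w)=\langle v,w\rangle$ for all $w\in H^1_{\Gamma_1}(\Omega)$. Set

$$
Sv=(Ev)|_{\Gamma_2},\qquad T=S^2,\qquad q=S(y_f-y_d),
$$

where $y_f$ solves (1.2) with $u=0$. The operator $S$ is compact, symmetric and positive.

### 2.2 Optimality conditions

The optimal state and adjoint state are $y_\tau=Eu_\tau+y_f$ and $p_\tau=E(y_\tau-y_d)$. Let $\mathcal P_\tau$ be the pointwise projection onto $[u_{a,\tau},u_{b,\tau}]$. The optimal control is characterized by

$$
u_\tau=\mathcal P_\tau g_\tau,\qquad g_\tau:=-\frac1\alpha\,p_\tau|_{\Gamma_2}=-\frac1\alpha(Tu_\tau+q), \tag{2.1}
$$

see [5, Theorem 2.4].

If $R$ is bounded, symmetric and positive semidefinite and $r\in L_2(\Gamma_2)$, the equation

$$
u^R_\tau=\mathcal P_\tau\Big(-\frac1\alpha(Ru^R_\tau+r)\Big) \tag{2.2}
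$$

has a unique solution. Adding the variational inequalities for (2.1) and (2.2), each tested with the other solution, gives the standard estimate

$$
\alpha\|u_\tau-u^R_\tau\|\le\|(T-R)u_\tau+q-r\|. \tag{2.3}
$$

**Lemma 2.2.** *Let $\Sigma$ be a finite union of compact segments in the sides, and let $\Sigma'$ be a compact neighborhood of $\Sigma$ in the sides.*

*(a) $S:L_2(\Gamma_2)\to C(\overline\Gamma_2)$ is bounded. By duality, $S$ maps finite measures boundedly into $L_2(\Gamma_2)$. Hence $T$ maps them boundedly into $C(\overline\Gamma_2)$.*

*(b) $\|Sv\|_{H^{n+1}(\Sigma)}\le C(\|v\|_{H^n(\Sigma')}+\|v\|)$ for $n=0,1,\dots$*

*(c) If $F$ is Lipschitz continuous and supported in $\Sigma$, then*
$$
\|SF'\|+\|(TF')'+D^{-2}F\|_{L_\infty(\Sigma)}\le C\|F\|.
$$

*(d) The eigenvalues $\mu_1\ge\mu_2\ge\dots$ of $S$ satisfy $\mu_n\le C/n$.*

*Proof.* By [8], $E$ maps $L_2(\Gamma_2)$ boundedly into $W^{1,2+\epsilon}(\Omega)$ for some $\epsilon>0$. This gives (a).

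The Dirichlet-to-Neumann map of a smooth domain is a classical elliptic pseudodifferential operator with principal symbol $D|\xi|$; see, e.g., [17, Chapter 7]. Apply its parametrix to the trace of $Ev$ on a smooth subdomain whose boundary contains a given compact part of a side. This shows that, on the sides, $S$ is a classical pseudodifferential operator of order $-1$ with principal symbol $(D|\xi|)^{-1}$. Parts of $v$ supported elsewhere contribute smooth terms. Thus (b) holds.

The bound for $\|SF'\|$ is dual to (b) with $n=0$. Take a smooth cutoff $\eta$, compactly supported in the sides and equal to one near $\Sigma$, and write $T=S\eta S+S(1-\eta)S$. By (b), the second term applied to $F'$ is bounded in $C^1(\Sigma)$ by $C\|SF'\|$. Near $\Sigma$, the first term has principal symbol $(D\xi)^{-2}$. Therefore $\partial_sS\eta S\partial_s+D^{-2}$ has order $-1$ there and maps $L_2$ into $H^1\subset L_\infty$. This proves (c).

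Finally, traces of $H^1(\Omega)$-functions lie in $H^{1/2}$. They are approximated in $L_2$ by piecewise constants on $n$ intervals with error $Cn^{-1/2}\|\cdot\|_a$. The min-max principle gives (d). $\square$

### 2.3 Dependence on the parameter

A *switching point* is a point of $\overline\Gamma_2$ where $g_\tau$ equals one of the bounds.

**Assumption 2.3.** *For each $\tau\in\Theta$, the set of switching points is finite, nonempty and contained in the sides. At each of them, $g_\tau'$ differs from the derivative of the bound concerned.*

We have $u_\sigma=\mathcal P_\tau g_\sigma+z$ with $\|z\|\le C|\tau-\sigma|$. Applying (2.3) with $R=T$ and $r=q+Tz$ shows that $u_\tau$ is Lipschitz in $\tau$ with values in $L_2(\Gamma_2)$. By Lemma 2.2, $g_\tau$ is Lipschitz with values in $C(\overline\Gamma_2)$ and in $H^2(\Sigma)\subset C^1(\Sigma)$.

Consequently each parameter has a neighborhood with the following structure. There are disjoint compact segments $\Sigma_1,\dots,\Sigma_m$ in the sides, with union $\Sigma$. Each $\Sigma_k$ contains exactly one switching point $t_k(\tau)$, in its interior. On $\Sigma_k$ we put

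$$
d_k(\tau,\cdot)=g_\tau-u_{a,\tau}\qquad\text{or}\qquad d_k(\tau,\cdot)=u_{b,\tau}-g_\tau,
$$

according to the bound concerned, and we have $|d_k'|\ge\kappa$. The distance of $g_\tau$ from the other bound on $\Sigma_k$, and from both bounds outside $\Sigma$, is at least $\kappa$.

By compactness, it suffices to prove the results of Sections 2 and 3 on such neighborhoods. In the proofs we therefore take $\Theta$ to be one of them, of length at most one, and we subdivide it further when needed.

Let $I_\tau=\{u_{a,\tau}<g_\tau<u_{b,\tau}\}$ be the inactive set and $\chi_\tau$ its indicator function. Let $\zeta_\tau$ equal $\zeta_a$ or $\zeta_b$ where the respective bound is active, and zero on $I_\tau$.

**Lemma 2.4.** *The functions $d_k$ and $t_k$ are of class $C^{1,1}$. Moreover,*

$$
\dot u_\tau=\chi_\tau\dot g_\tau+\zeta_\tau,\qquad \alpha\dot g_\tau+T(\chi_\tau\dot g_\tau)=-T\zeta_\tau, \tag{2.4}
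$$

*and $\dot g_\tau$ is Lipschitz in $\tau$ with values in $C(\overline\Gamma_2)$.*

*Proof.* By (2.1), $u_\tau$ is bounded in $H^1(\Sigma')$. Thus $g_\tau$ is bounded in $H^3(\Sigma)$, and $d_k'$ is Lipschitz in both variables. The $t_k$ are Lipschitz, so $\chi_\tau$ and $\zeta_\tau$ are Lipschitz with values in $L_1$.

Consider the equation

$$
\alpha w_\tau+T(\chi_\tau w_\tau)=\rho_\tau. \tag{2.5}
$$

It is uniquely solvable, first on $I_\tau$ and then outside. Testing with $\chi_\tau w_\tau$ gives $\alpha\|\chi_\tau w_\tau\|\le\|\rho_\tau\|$. Hence $\|w_\tau\|_X\le C\|\rho_\tau\|_X$ for $X=L_2(\Gamma_2)$ and for $X=C(\overline\Gamma_2)$. By Lemma 2.2(a),

$$
\|T((\chi_\tau-\chi_\sigma)w_\sigma)\|_\infty\le C|\tau-\sigma|\,\|w_\sigma\|_\infty .
$$

Subtracting two equations (2.5), we see that if $\rho_\tau$ is bounded in $C(\overline\Gamma_2)$ and Lipschitz in $X$, then so is $w_\tau$.

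The Lipschitz map $\tau\mapsto u_\tau$ is differentiable almost everywhere, and (2.1) gives (2.4) at these parameters. By the preceding observation, $\dot g_\tau$ has a Lipschitz representative with values in $C(\overline\Gamma_2)$. It is also bounded in $H^2(\Sigma)$. So $d_k\in C^{1,1}$, and the implicit function theorem gives $t_k\in C^{1,1}$. $\square$

**Assumption 2.5.** *For each $\tau\in\Theta$, the numbers $\dot d_k(\tau,t_k(\tau))$, $k=1,\dots,m$, are nonzero and have the same sign.*

**Remark 2.6.** Any single problem satisfying Assumptions 2.1 and 2.3 belongs to a family satisfying Assumption 2.5 near $\tau=0$. Take $\zeta_a=-\zeta_b=\zeta$. Then $\dot d_k=\pm\dot g_\tau-\zeta$, and (2.4) gives $\|\dot g_0\|_\infty\le C\|\zeta\|$ with $C$ independent of $\zeta$. It suffices to take a polynomial $\zeta$ that is close to one at the switching points and has small $L_2$-norm.

From now on all three assumptions hold. After reversing $\tau$ and shrinking $\Sigma_k$ and $\Theta$, we have $\dot d_k\le-\kappa$ on $\Theta\times\Sigma_k$. Then $t_k$ is bi-Lipschitz, and for $\tau<\sigma$,

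$$
I_\sigma\subset I_\tau,\qquad \min\{u_\tau-u_{a,\tau},\,u_{b,\tau}-u_\tau\}\ge\kappa(\sigma-\tau)\quad\text{on }I_\sigma. \tag{2.6}
$$

**Lemma 2.7.** *When tested with continuous functions, $u_\tau$ is twice continuously differentiable in $\tau$, with*

$$
\ddot u_\tau=\sum_{k=1}^m j_k(\tau)\,\delta_{t_k(\tau)}+\chi_\tau w_\tau . \tag{2.7}
$$

*The $j_k$ are Lipschitz and bounded away from zero. The function $w_\tau$ is bounded in $C(\overline\Gamma_2)$ and Lipschitz in $L_2(\Gamma_2)$. Furthermore,*

$$
\|S(\ddot u_\tau-\ddot u_\sigma)\|\le C|\tau-\sigma|^{1/2}. \tag{2.8}
$$

*Proof.* By (2.4), $\dot u_\tau$ is Lipschitz in $L_1$. Hence $S\dot u_\tau$ is Lipschitz in $L_2$ and differentiable almost everywhere. So $\dot g_\tau=-T\dot u_\tau/\alpha$ has a bounded derivative $w_\tau$ in $C(\overline\Gamma_2)$ almost everywhere.

The function $\dot u_\tau$ jumps by $\pm\dot d_k$ at $t_k$, and this point moves with speed $|\dot d_k/d_k'|$. Differentiating $\langle\dot u_\tau,v\rangle$ gives (2.7) almost everywhere, with $j_k=\pm\dot d_k^{\,2}/|d_k'|$ evaluated at $(\tau,t_k(\tau))$. Thus $w_\tau$ solves (2.5) with $\rho_\tau=-\sum_kj_kT\delta_{t_k}$.

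By Lemma 2.2(b) and duality,

$$
\|S(\delta_t-\delta_{t'})\|\le C|t-t'|^{1/2},\qquad \|T(\delta_t-\delta_{t'})\|\le C|t-t'|\qquad(t,t'\in\Sigma_k).
$$

The second estimate and Lemma 2.2(a) show that $\rho_\tau$ is Lipschitz in $L_2$ and bounded in $C(\overline\Gamma_2)$. The same then holds for $w_\tau$, and (2.7) extends to all $\tau$. The first estimate gives (2.8). $\square$

For a bounded function $B$ on $\Theta$, a change of variables in (2.7) gives the pointwise bound

$$
\Big|\int_\Theta B(\tau)\ddot u_\tau\,d\tau\Big|\le C\sum_k|B\circ t_k^{-1}|+C\|B\|_{L_1(\Theta)}, \tag{2.9}
$$

where $B\circ t_k^{-1}$ is extended by zero.

For a Lipschitz function $\beta$ vanishing at the ends of $\Theta$, define

$$
U\beta=-\int_\Theta\dot\beta(\tau)\,\ddot u_\tau\,d\tau .
$$

The next lemma says that $SU$ is nearly a weighted isometry when $\Theta$ is short.

**Lemma 2.8.** *Let $\omega=\sum_kj_k^2|\dot t_k|D(t_k)^{-2}$, so that $\omega\ge\omega_0>0$. For all such functions $\beta,\gamma$,*

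$$
\Big|\langle TU\gamma,U\beta\rangle-\int_\Theta\omega\beta\gamma\,d\tau\Big|\le C\|\beta\|_{L_1(\Theta)}\|\gamma\|_{L_2(\Theta)} .
$$

*Proof.* Let $v\in C(\overline\Gamma_2)\cap C^1(\Sigma)$. By Lemma 2.7, $\tau\mapsto\langle\ddot u_\tau,v\rangle$ is Lipschitz. Integration by parts gives

$$
\langle U\beta,v\rangle=\int_\Theta\beta\Big(\sum_kj_k\dot t_k\,v'(t_k)+\ell_\tau(v)\Big)d\tau,\qquad |\ell_\tau(v)|\le C\Big(\|v\|+\sum_k|v(t_k)|\Big). \tag{2.10}
$$

Use this with $\gamma$ in place of $\beta$ and change variables. It follows that

$$
U\gamma=-F'+\rho,\qquad F=\sum_k\big(\operatorname{sgn}(\dot t_k)\,j_k\gamma\big)\circ t_k^{-1},\qquad \|F\|+\|\rho\|\le C\|\gamma\|_{L_2}.
$$

For $v=TU\gamma$, Lemma 2.2(a)–(c) now gives

$$
\|v\|_\infty+\|v'-D^{-2}F\|_{L_\infty(\Sigma)}\le C\|\gamma\|_{L_2}.
$$

Inserting this $v$ into (2.10) proves the claim. $\square$

## 3 Discretization, lower and upper bounds

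### 3.1 Symmetric schemes

Let $V\subset H^1_{\Gamma_1}(\Omega)$ have dimension at most $N$, where $N\ge1$. Let $\Pi$ be the $a$-orthogonal projection onto $V$, and set $S_Vv=(\Pi Ev)|_{\Gamma_2}$. The variational discretization with the space $V$ is (2.2) with

$$
R=S_V^2,\qquad r=S_V(\Pi y_f-y_d).
$$

We denote its control and state by $u^V_\tau$ and $y^V_\tau$. Since $0\le S_V\le S$, it is covered by the following definition with $\Lambda=\|S\|^2$.

**Definition 3.1.** *Fix $\Lambda>0$. A symmetric scheme of rank $N$ is an equation (2.2) in which $R$ and $r$ do not depend on $\tau$, and $R$ is symmetric and positive semidefinite with $\operatorname{rank}R\le N$ and $\|R\|\le\Lambda$.*

More generally, replace $S$ in the cost functional by any uniformly bounded linear operator $S_N$ of rank at most $N$, conforming or not. Minimizing over all admissible controls gives a symmetric scheme with $R=S_N^*S_N$.

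### 3.2 Lower bounds

Put $M=2N$. Suppose that we are given $17M$ points of $\Theta$ with mutual distances at least $h$. Divide them, from left to right, into $M$ groups of $17$.

In each group choose $12$ consecutive points $\sigma_1<\dots<\sigma_{12}$ such that

$$
\sigma_9-\sigma_4\ge\min\{\sigma_4-\sigma_1,\ \sigma_{12}-\sigma_9\}. \tag{3.1}
$$

This is possible. If the group is $\tau_1<\dots<\tau_{17}$, take the first twelve points when $\tau_9-\tau_4\ge\tau_{14}-\tau_9$, and the last twelve otherwise.

Split each set of twelve into four consecutive triples, and number all triples from left to right by $\nu=1,\dots,4M$. Let $B_\nu$ be the hat function with integral one whose knots form triple $\nu$. Set

$$
\phi_\nu=\int_\Theta B_\nu(\tau)\ddot u_\tau\,d\tau .
$$

This is twice the second divided difference of $u_\tau$ on the triple. It is thus a combination of three optimal controls. The coefficients sum to zero, and their absolute values sum to at most $4h^{-2}$.

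The $B_\nu$ have disjoint supports and satisfy $0\le B_\nu\le1/h$ and $\|B_\nu\|_{L_2}^2\le1/h$. Also $Mh\le1$. Hence (2.9) implies

$$
\sum_\nu\phi_\nu^2\le Ch^{-2}\ \text{ a.e.},\qquad \sum_\nu|\langle v,\phi_\nu\rangle|^2\le Ch^{-1}\|v\|^2\quad\text{for all }v\in L_2(\Gamma_2). \tag{3.2}
$$

**Lemma 3.2.** *If $\Theta$ is sufficiently short, then every $4M\times4M$ matrix $G$ of rank at most $N$ satisfies*

$$
\sum_{\nu\ne\nu'}\big|\langle T\phi_\nu,\phi_{\nu'}\rangle-G_{\nu\nu'}\big|^2\ge\kappa Mh^2 .
$$

*The required length does not depend on $N$, $h$ or the points.*

*Proof.* Let $B^1,\dots,B^4$ be the hat functions of group $i$. Define

$$
\beta_i(\tau)=\int_{-\infty}^\tau(B^1-B^3),\qquad \gamma_i(\tau)=\int_{-\infty}^\tau(B^2-B^4).
$$

These functions take values in $[0,1]$, and their supports are $[\sigma_1,\sigma_9]$ and $[\sigma_4,\sigma_{12}]$. Both equal one on $[\sigma_6,\sigma_7]$.

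On $[\sigma_4,\sigma_6]$ we have $\beta_i=1$, and the integral of $\gamma_i$ is $\sigma_6-(\sigma_4+\sigma_5+\sigma_6)/3\ge(\sigma_6-\sigma_4)/3$. The interval $[\sigma_7,\sigma_9]$ is analogous. Therefore

$$
\int\beta_i\gamma_i\ge(\sigma_9-\sigma_4)/3\ge h.
$$

By (3.1), one of the two supports has length at most $2(\sigma_9-\sigma_4)$. Exchanging the names $\beta_i$ and $\gamma_i$ if necessary, we obtain $\|\beta_i\|_{L_1}\le6\int\beta_i\gamma_i$.

Put $A_{ij}=\langle TU\gamma_j,U\beta_i\rangle$ and $\lambda_i=\int\omega\beta_i\gamma_i\ge\omega_0h$. Different groups have disjoint supports, so Lemma 2.8 gives

$$
A=\operatorname{diag}(\lambda_i)(I+\Delta),\qquad |\Delta_{ij}|\le C\|\gamma_j\|_{L_2}.
$$

In the Frobenius norm, $\|\Delta\|_F^2\le CM|\Theta|\le M/16$ if $\Theta$ is short. The identity matrix has distance $\sqrt{M-N}$ from the matrices of rank at most $N$. Hence every such matrix $\tilde A$ satisfies

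$$
\|A-\tilde A\|_F\ge\omega_0h\big(\sqrt{M-N}-\sqrt M/4\big)\ge\omega_0h\sqrt M/4 .
$$

Each $U\beta_i$ and each $U\gamma_j$ is a difference of two functions $\phi_\nu$, and every index $\nu$ occurs exactly once. Thus each $A_{ij}$ is a signed sum of four numbers $\langle T\phi_\nu,\phi_{\nu'}\rangle$ with $\nu\neq\nu'$, and no ordered pair occurs twice. The same signed sums of the entries of $G$ form a matrix $\tilde A$ of rank at most $N$. The sum in the statement is at least $\frac14\|A-\tilde A\|_F^2$. $\square$

We can now prove the main result.

**Theorem 3.3.** *Let Assumptions 2.1, 2.3 and 2.5 hold. There is a constant $C$, depending only on the data and on $\Lambda$, with the following property. For every symmetric scheme of rank $N$ and every $\varepsilon>0$, the set*

$$
\{\tau\in\Theta:\ \|u_\tau-u^R_\tau\|\le\varepsilon\}
$$

*can be covered by $CN$ intervals of length $\varepsilon^{2/7}$.*

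*Proof.* We may assume that $\Theta$ is as short as Lemma 3.2 requires. Suppose that the set contains $17M=34N$ points with mutual distances at least $h$. We will show that

$$
\varepsilon\ge\kappa h^{7/2}. \tag{3.3}
$$

This suffices. Indeed, for $h=(2\varepsilon/\kappa)^{2/7}$, a maximal $h$-separated subset then has fewer than $34N$ points. The intervals of length $2h$ centered at them cover the set, and we subdivide these intervals.

*Step 1: the set where both projections are inactive.* Construct the $\phi_\nu$ from the given points. For $\nu<4M$, let $I^\nu=I_\sigma$, where $\sigma$ is the first knot of triple $\nu+1$. By (2.6) and (2.7),

$$
\phi_{\nu'}=0\ \text{ a.e. outside }I^\nu\qquad\text{for }\nu'>\nu. \tag{3.4}
$$

If $\tau$ is a knot of triple $\nu$, then on $I^\nu$ the control $u_\tau$ has distance at least $\kappa h$ from both bounds. So the part of $I^\nu$ where $u^R_\tau$ equals a bound has measure at most $\varepsilon^2/(\kappa h)^2$. Let $Z$ be the union of these parts over all knots. Then

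$$
|Z|\le CM\varepsilon^2h^{-2}.
$$

On $I^\nu\setminus Z$, neither projection in (2.1) and (2.2) is active for the three knots. Subtracting the equations gives

$$
(T-R)u_\tau+q-r=(\alpha+R)(u^R_\tau-u_\tau)\qquad\text{on }I^\nu\setminus Z .
$$

The divided difference removes $q-r$, and we obtain

$$
\|(T-R)\phi_\nu\|_{L_2(I^\nu\setminus Z)}\le4(\alpha+\Lambda)\,\varepsilon h^{-2}. \tag{3.5}
$$

*Step 2: one triangle of the matrix.* Let $\psi_\nu$ equal $\phi_\nu$ outside $Z$ and zero on $Z$. These functions also satisfy (3.2). Moreover,

$$
\sum_\nu\|\phi_\nu-\psi_\nu\|^2\le Ch^{-2}|Z|\le CM\varepsilon^2h^{-4}. \tag{3.6}
$$

For $\nu'>\nu$, the function $\psi_{\nu'}$ vanishes outside $I^\nu\setminus Z$ by (3.4). Using (3.2), and then (3.5) and (3.6), we get

$$
\sum_{\nu<\nu'}|\langle(T-R)\psi_\nu,\psi_{\nu'}\rangle|^2\le\frac Ch\sum_{\nu<4M}\|(T-R)\psi_\nu\|^2_{L_2(I^\nu\setminus Z)}\le CM\varepsilon^2h^{-5}. \tag{3.7}
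$$

*Step 3: symmetry.* Since $T-R$ is symmetric, the sum over $\nu>\nu'$ obeys the same bound. Furthermore,

$$
\langle T\phi_\nu,\phi_{\nu'}\rangle-\langle T\psi_\nu,\psi_{\nu'}\rangle=\langle T(\phi_\nu-\psi_\nu),\phi_{\nu'}\rangle+\langle\psi_\nu,T(\phi_{\nu'}-\psi_{\nu'})\rangle .
$$

By (3.2) and (3.6), the squares of these differences also sum to at most $CM\varepsilon^2h^{-5}$.

The matrix $G_{\nu\nu'}=\langle R\psi_\nu,\psi_{\nu'}\rangle$ has rank at most $N$. Lemma 3.2 therefore yields

$$
\kappa Mh^2\le CM\varepsilon^2h^{-5},
$$

which is (3.3). $\square$

For the state, an ordinary width argument suffices.

**Theorem 3.4.** *Under the same assumptions, let $W\subset L_2(\Gamma_2)$ be a subspace of dimension at most $N$. Then the set $\{\tau:\operatorname{dist}(y_\tau|_{\Gamma_2},W)\le\varepsilon\}$ can be covered by $CN$ intervals of length $\varepsilon^{2/5}$.*

*Proof.* Suppose again that the set contains $17M$ points with mutual distances at least $h$. Take the functions $\beta_i$ from Lemma 3.2. Each equals one on an interval of length at least $h$. For $\beta=\sum_i\xi_i\beta_i$ and short $\Theta$, Lemma 2.8 gives

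$$
\|SU\beta\|^2\ge(\omega_0-C|\Theta|^{1/2})\|\beta\|_{L_2}^2\ge\tfrac12\omega_0h|\xi|^2 .
$$

All $M$ singular values of $\xi\mapsto SU\beta$ are therefore at least $(\omega_0h/2)^{1/2}$. It follows that

$$
\sum_i\operatorname{dist}(SU\beta_i,W)^2\ge\tfrac12\omega_0h(M-N).
$$

On the other hand, $SU\beta_i$ is a combination of six traces $y_\tau|_{\Gamma_2}$, so its distance from $W$ is at most $8\varepsilon h^{-2}$. Hence $\varepsilon\ge\kappa h^{5/2}$, and we conclude as before. $\square$

**Corollary 3.5.** *Under the same assumptions, choose a symmetric scheme of rank $N$ for each $N$, and let $e_N(\tau)$ be its control error.*

1. *We have $\sup_\tau e_N(\tau)\ge\kappa N^{-7/2}$. For Galerkin spaces, also $\sup_\tau\|y_\tau-y_\tau^V\|\ge\kappa N^{-5/2}$.*
2. *For almost every $\tau$, $\limsup_{N\to\infty}N^{7/2}e_N(\tau)>0$.*
3. *For $s>7/2$, the parameters with $e_N(\tau)=O(N^{-s})$ form a set of Hausdorff dimension at most $7/(2s)$.*
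4. *If, for each $\tau$, the best of $L$ fixed symmetric schemes of rank $N$ may be selected, the worst-case control error is still at least $\kappa(LN)^{-7/2}$.*

*Proof.* Items 1 and 4 follow by comparing the total length of the covering intervals with $|\Theta|$.

For item 2, fix $\theta>0$. The sets $\{\tau:e_N(\tau)\le\theta N^{-7/2}\text{ for all }N\ge n\}$ increase with $n$ and have outer measure at most $C\theta^{2/7}$. Their union contains all parameters at which the upper limit is zero. Now let $\theta\to0$.

The set in item 3 is the union over $n$ of the sets $\{\tau:e_N(\tau)\le nN^{-s}\text{ for all }N\}$. For every $N$, the $n$-th set is covered by $CN$ intervals of length $n^{2/7}N^{-2s/7}$. $\square$

**Remark 3.6.** By item 3, no sequence of spaces chosen independently of $\tau$ converges exponentially in a power of $N$, except on a set of parameters of Hausdorff dimension zero. In this sense the adaptation of the meshes to the solution in [18] is necessary. By item 1, the sum of control and state errors estimated in [5, Theorem 3.10] cannot decay faster than $N^{-5/2}$ uniformly in $\tau$.

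### 3.3 Upper bounds

For a space $V$, put

$$
\delta(v)=\|v-\Pi v\|_a,\qquad \eta_0=\sup_{\|v\|=1}\delta(Ev),\qquad \eta_1=\sup_{\|v\|=1}\delta(ESv).
$$

The following lemma is the usual duality argument.

**Lemma 3.7.** *We have*

$$
\alpha\|u_\tau-u^V_\tau\|\le\eta_0\,\delta(p_\tau)+(\eta_1+\eta_0^3)\,\delta(y_\tau),\qquad \|y_\tau-y^V_\tau\|\le\eta_0\,\delta(y_\tau)+\|S\|\,\|u_\tau-u^V_\tau\| .
$$

*Proof.* Galerkin orthogonality gives $\langle v-\Pi v,z\rangle=a(v-\Pi v,Ez-\Pi Ez)$. Hence

$$
\|v-\Pi v\|\le\eta_0\delta(v),\qquad \|S(v-\Pi v)\|\le\eta_1\delta(v),\qquad \|S-S_V\|\le\eta_0^2 .
$$

The residual in (2.3) is $(p_\tau-\Pi p_\tau)+S_V(y_\tau-\Pi y_\tau)$. Writing $S_V=S-(S-S_V)$ gives the first estimate. The second follows from $y_\tau-y_\tau^V=y_\tau-\Pi y_\tau+S_V(u_\tau-u^V_\tau)$ on $\Gamma_2$. $\square$

Thus the orders $h^{7/2}$ for the control and $h^{5/2}$ for the state follow from

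$$
\eta_0\le Ch^{1/2},\qquad \eta_1\le Ch^{3/2},\qquad \delta(y_\tau)\le Ch^2,\qquad \delta(p_\tau)\le Ch^3. \tag{3.8}
$$

**Theorem 3.8.** *Under Assumptions 2.1, 2.3 and 2.5, there are spaces $V$ of dimension at most $N$, independent of $\tau$, with*

$$
\sup_\tau\|u_\tau-u^V_\tau\|\le CN^{-7/2},\qquad \sup_\tau\|y_\tau-y^V_\tau\|\le CN^{-5/2}.
$$

*Proof.* The quantities in (3.8) do not increase when $V$ is enlarged, so it suffices to treat one short parameter interval. Take $n+1\ge3$ equidistant points $\tau_j$ with spacing $h=|\Theta|/n$. Let $V$ be spanned by all $y_{\tau_j}$ and $p_{\tau_j}$, together with the images under $E$ of the first $n$ eigenfunctions of $S$. Then $\dim V\le3n+2$.

Since $\|Ev\|_a^2=\langle Sv,v\rangle$, we have $\eta_0^2\le\mu_{n+1}\le Ch$ and $\eta_1^2\le\mu_{n+1}^3\le Ch^3$.

Let $e$ be the error at $\tau$ of the quadratic interpolant of $\sigma\mapsto u_\sigma$ at three consecutive points whose range contains $\tau$. Peano's formula gives $e=\int B(\sigma)\ddot u_\sigma\,d\sigma$. Here $|B|\le Ch$, the support of $B$ has length at most $2h$, and $\int B=0$. From (2.9) and (2.8) we obtain

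$$
\|e\|\le Ch^{3/2},\qquad \|Se\|\le Ch^{5/2}.
$$

The corresponding interpolation errors of $y_\tau$ and $p_\tau$ are $Ee$ and $ESe$. Therefore

$$
\delta(y_\tau)\le\langle Se,e\rangle^{1/2}\le Ch^2,\qquad \delta(p_\tau)\le\eta_0\|Se\|\le Ch^3 .
$$

This proves (3.8). $\square$

## 4 An example

### 4.1 A problem with analytic data

Let $\Omega=(0,\pi)\times(0,1)$, with coordinates $(s,z)$, and let $\Gamma_2$ be the bottom side. Take

$$
D=1,\quad c=f=0,\quad \alpha=10,\quad y_d=10\coth(1)\sin s,\quad -1\le u\le\tau,\quad \Theta=[\tfrac14,\tfrac12].
$$

For $v=\sum_kv_k\sin ks$ we have

$$
Ev=\sum_kv_k\frac{\sinh k(1-z)}{k\cosh k}\sin ks,\qquad Tv=\sum_k\frac{\tanh^2k}{k^2}\,v_k\sin ks .
$$

Thus $g_\tau=\sin s-Tu_\tau/10$. The Cauchy–Schwarz inequality gives

$$
\max\{\|Tv\|_\infty,\|(Tv)'\|_\infty\}\le\sum_k\frac{|v_k|}k\le\sqrt{\pi/3}\,\|v\|\le2\|v\|_\infty . \tag{4.1}
$$

Hence $|g_\tau-\sin s|\le\frac15$ and $|g_\tau'-\cos s|\le\frac15$. In particular, the lower bound is never reached.

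The solution is symmetric about $\pi/2$, and $g_\tau(0)=0$. On $[0,\pi/2]$ we have $g_\tau'>\frac12$ where $\sin s\le0.7$, and $g_\tau>\frac12$ elsewhere. So there are exactly two switching points, $t(\tau)$ and $\pi-t(\tau)$, and both are transversal.

By (2.4) and (4.1), $\|\dot g_\tau\|_\infty\le\frac15\max\{1,\|\dot g_\tau\|_\infty\}$. Thus $\dot d_k=1-\dot g_\tau\ge\frac45$. All assumptions hold, and Corollary 3.5 applies.

The function $u_\tau$ vanishes at both ends, and $u_\tau'$ has uniformly bounded variation. Its sine coefficients are therefore $O(k^{-2})$, uniformly in $\tau$.

### 4.2 Boundary concentrated finite elements

Take a shape-regular geometric mesh with boundary mesh size $h$ and a linear degree vector, as in [5, Definitions 3.1–3.3], and raise all degrees by three. Elements touching $\partial\Omega$ have diameter $h_K\sim h$. For the others, $h_K\sim\operatorname{dist}(K,\partial\Omega)$. The degrees satisfy $p_K\ge4$, and they grow linearly in $\log(h_K/h)$ with a prescribed slope. Each edge carries the smaller of the adjacent degrees. The resulting space $V\subset H^1_{\Gamma_1}(\Omega)$ has dimension $N\le C/h$; see [11, Proposition 2.7].

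**Theorem 4.1.** *For this example and a sufficiently large slope,*

$$
\sup_\tau\|u_\tau-u_\tau^V\|\le CN^{-7/2},\qquad \sup_\tau\|y_\tau-y_\tau^V\|\le CN^{-5/2}.
$$

*Proof.* Following the approach of [11], we first show that

$$
\delta(v)\le Ch^4\|v\|_{H^5(\Omega)} \tag{4.2}
$$

for harmonic $v\in H^5(\Omega)$ vanishing on $\Gamma_1$.

Define $\mathcal Iv\in V$ by interpolation at the vertices. Then take best approximations in the $H^1$-seminorm, first on the edges and next on the triangles, keeping the boundary values already assigned. Polynomial traces on the reference triangle have polynomial liftings of the same degree that are bounded from $H^{1/2}$ to $H^1$, uniformly in the degree [3]. Hence the local operator is uniformly bounded from $C^1$ to $H^1$. It reproduces polynomials of degree $p_K'\ge4$, the smallest edge degree of $K$.

If $K$ touches the boundary, the Bramble–Hilbert lemma gives $|v-\mathcal Iv|_{H^1(K)}\le Ch^4|v|_{H^5(K)}$.

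Otherwise, let $\tilde K$ be the neighborhood of $K$ of width $\frac12\operatorname{dist}(K,\partial\Omega)$. These sets have bounded overlap. Subtract from $v$ its Taylor polynomial of degree four at the barycenter of $K$. By interior estimates for harmonic functions, the derivatives of order $n$ of the remainder, pulled back to the reference triangle, are bounded by

$$
C^{n+1}n!\,h_K^4|v|_{H^5(\tilde K)} .
$$

Functions with such bounds are approximated in $C^1$ at an exponential rate in the degree [14, Chapter 3]. Thus, for some $b>0$,

$$
|v-\mathcal Iv|_{H^1(K)}\le Ce^{-bp_K'}h_K^4|v|_{H^5(\tilde K)} .
$$

Neighboring triangles have comparable diameters. A sufficiently large slope therefore gives $e^{-bp_K'}\le C(h/h_K)^4$. Summation proves (4.2).

The formula for $E$ gives $\|Ev\|_{H^n(\Omega)}^2\le C\sum_kk^{2n-3}v_k^2$ for $n=1,5$. Apply (4.2) to the modes $k\le1/h$ and approximate the others by zero. Then

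$$
\delta(Ev)^2\le C\sum_kk^{-1}\min\{1,(kh)^8\}\,v_k^2 .
$$

This implies $\eta_0^2\le Ch$ and $\eta_1^2\le Ch^3$. The Neumann data of $y_\tau$ and $p_\tau$ have coefficients $O(k^{-2})$ and $O(k^{-3})$. Hence $\delta(y_\tau)^2\le Ch^4$ and $\delta(p_\tau)^2\le Ch^6$. So (3.8) holds, and Lemma 3.7 completes the proof. $\square$

### 4.3 A nonsymmetric scheme

We now show that symmetry cannot be omitted from Theorem 3.3. The construction uses a fact known from the planar Steklov problem [7]: the square of the Dirichlet-to-Neumann map of the Laplacian is a differential operator, up to a smoothing term. Here this reads

$$
-(Tv)''=v-Qv,\qquad Qv=\sum_k\frac{v_k}{\cosh^2k}\sin ks .
$$

**Theorem 4.2.** *For the same example, there are a function $r$ and operators $R_N$, independent of $\tau$, with $\operatorname{rank}R_N\le N$ and $\|R_N\|\le6$, such that (2.2) is uniquely solvable and*

$$
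\sup_\tau\|u_\tau-u_\tau^{R_N}\|\le Ce^{-2N}.
$$

*Proof.* Let $G(s)=\sqrt{10}\,\sinh(s/\sqrt{10})$. For $0\le s\le\pi/2$ define

$$
R_\infty v(s)=(Tv)'(0)\,G(s)+\int_0^sG(s-\sigma)Qv(\sigma)\,d\sigma,
$$

$$
r(s)=10\int_0^sG(s-\sigma)\sin\sigma\,d\sigma-10\,G(s).
$$

Extend both functions symmetrically about $\pi/2$. Define $R_N$ in the same way, keeping only the modes $k<N$ in $Q$. Its rank is at most $N$, and $\|R_\infty-R_N\|\le Ce^{-2N}$.

On $[0,\pi/2]$ we have $G\le1.7$ and $\int G\le1.3$. Using (4.1) and $\cosh^{-2}k\le1/k$, we obtain $\|R_Nv\|_\infty\le3\sqrt{\pi/3}\,\|v\|$. Hence $\|R_N\|\le\sqrt3\,\pi<6$. The right-hand side of (2.2) is thus a contraction with constant $0.6$.

Put $\tilde g=-(R_\infty u_\tau+r)/10$. On $(0,\pi/2)$,

$$
\tilde g''-\frac{\tilde g}{10}=-\sin s-\frac{Qu_\tau}{10},\qquad g_\tau''=-\sin s+\frac{u_\tau-Qu_\tau}{10}.
$$

The functions $\tilde g$ and $g_\tau$ have the same value and derivative at zero. Therefore

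$$
\tilde g(s)-g_\tau(s)=\frac1{10}\int_0^sG(s-\sigma)\,(g_\tau-u_\tau)(\sigma)\,d\sigma .
$$

This difference vanishes on $[0,t(\tau)]$. On $[t(\tau),\pi/2]$ it is nonnegative, so $\tilde g\ge g_\tau\ge\tau$ there. Consequently $\mathcal P_\tau\tilde g=u_\tau$. In other words, $u_\tau$ solves (2.2) with $R_\infty$ exactly.

The contraction estimate now gives

$$
0.4\,\|u_\tau-u_\tau^{R_N}\|\le\tfrac1{10}\|(R_\infty-R_N)u_\tau\|\le Ce^{-2N}. \qquad\square
$$

**Remark 4.3.** Every $u_\tau^{R_N}$ is the projection of a function in the fixed space $\operatorname{ran}R_N+\operatorname{span}\{r\}$, of dimension at most $N+1$. Thus the approximability of the optimal controls by projected linear spaces does not explain the barrier. In this example, it is the requirement that the discrete problem be a quadratic minimization problem that limits the order to $N^{-7/2}$.

## 5 Conclusions and generalizations

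For smooth data and transversal, monotonically moving switching points away from the corners, the optimal orders of variational discretization with a priori chosen spaces are $N^{-7/2}$ for the control and $N^{-5/2}$ for the state on $\Gamma_2$. The lower bounds hold on every polygon and for every choice of space.

The spaces attaining these orders in Theorem 3.8 depend on the family of problems. For the BC-FEM we proved attainment only in the example, where the solution has no corner singularities. General polygons are expected to require additional grading. The lower bound for the control does not cover post-processing, or spaces that depend freely on $\tau$.

Two questions remain open. The first is whether Theorem 3.3 holds when the inactive sets are not nested, for instance when an inactive interval is translated. Our proof uses nestedness in (3.4). The second is whether the nonsymmetric construction of Theorem 4.2 can be turned into a practical method for general geometries and coefficients.
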